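# Tight Sample Complexity Bounds for 1-bit Compressive Sensing with Smooth Neural Network Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressive sensing with a generative prior, one estimates the direction of an output of a known network from the signs of linear measurements. For latent dimension $k$, Lipschitz bound $L$ and latent radius $r$, the analysis of Liu, Gomes, Tiwari and Scarlett gives accuracy $\epsilon$ on all outputs of norm above $R_{\min}$ from $O\big(\frac k\epsilon\log\frac{Lr}{\epsilon R_{\min}}\big)$ noiseless measurements. We determine how far this can be improved for analytic activations such as tanh, sigmoid and softplus. Over a wide parameter range, the minimax sample complexity is
$$\Theta\Big(\frac k\epsilon\log\Big(Lr\log\frac1{\epsilon R_{\min}}\Big)\Big).$$
The lower bound holds for every measurement matrix and decoder, and uses one hidden tanh layer. We obtain the same double logarithm for binary stable embeddings and adversarial noise, with a matching lower bound for small $R_{\min}$. Finally, we show that it persists in narrow networks for an activation extremely close to tanh, and that removing it for narrow tanh networks would prove a superpolynomial circuit lower bound for the permanent.

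## I. Introduction

Compressive sensing uses the structure of a signal to recover it from few measurements. In the 1-bit version [2], only the sign of each measurement is kept, and the object to be recovered is the direction of the signal. The structure may be sparsity or, following Bora *et al.* [3], membership in the range of a generative network.

Liu, Gomes, Tiwari and Scarlett [1] combined these two ideas. For $L$-Lipschitz models with values in the unit sphere, they placed the noiseless sample complexity between $\Omega\big(k\log(Lr)+\frac k\epsilon\big)$ and $O\big(\frac k\epsilon\log\frac{Lr}{\epsilon^2}\big)$. To treat a neural network, they discard its outputs of norm at most $R_{\min}$ and normalize the rest, which replaces $L$ by $L/R_{\min}$. Their guarantee under adversarial noise then uses $O\big(\frac k{\epsilon^2}\log\frac{Lr}{\epsilon R_{\min}}\big)$ measurements [1, Thm. 4].

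The term $\log\frac1{\epsilon R_{\min}}$ accounts for features of the range at amplitude $\epsilon R_{\min}$. In this paper, we ask how much information a smooth network can store at that amplitude, and how many sign measurements are needed to read it.

### A. Related Work

**1-bit measurements with generative priors:** The binary stable embeddings used in [1] originate in the sparse setting [4]. Qiu *et al.* [5] treat ReLU networks with dithering. Chen *et al.* [6] give uniform guarantees for Lipschitz models under general nonlinear measurements, and Ma *et al.* [7] give distributional bounds in terms of approximate covering numbers. Lower bounds for linear measurements appear in [8], [9]. The hard model in [1] is a normalized piecewise linear map, so it does not indicate the right dependence on $\epsilon$ or $R_{\min}$ for smooth networks.

**Smooth activations:** Gajjar and Musco [10] embed entrywise nonlinear images of subspaces, and Zhang and Kileel [12] bound covering numbers of polynomial and rational images. The closest upper bound that we know is due to Scott, Plan and Yılmaz [11], who also obtain a doubly logarithmic term. The settings differ as follows:

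- In [11], the measurements are linear and recovery is exact. We study approximate recovery from signs.
- In [11], only the output activation is smooth, and smooth hidden layers are left for future work. We allow any number of them.
- The double logarithm in [11] concerns saturation of the output sigmoid. Ours concerns the accuracy and the signal norm, and we prove that it is necessary.

**Techniques that we build on:** Approximating analytic maps by polynomials of logarithmic degree is classical; see Yomdin [13] for its use in entropy estimates. We combine it with sign-pattern counting [14] and the VC approach to tessellations [15]. Our noiseless design is a quantized phase measurement, as in [16]. The counting step in Theorem 4 adapts the encoding argument of Larsen and Nelson [17]. Section IV uses Sontag's idea of hiding oscillations in a sigmoid [18], a theorem of Koiran [19], and a superoscillating function of the kind studied in [21]. Hrubeš [20] earlier related roots of high multiplicity to Koiran's real $\tau$-conjecture. Multiplication by finite differences of an activation is standard [22].

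### B. Contributions

Write $V=k\log\big(Lr\log\frac1{\epsilon R_{\min}}\big)$.

- In Section II-A, we show that $O(V/\epsilon)$ noiseless measurements suffice for smooth networks of any width.
- In Section II-B, we prove our main lower bound, $\Omega(\min\{V,k^2\}/\epsilon)$, for arbitrary matrices. Under mild conditions, this determines the minimax sample complexity up to an absolute constant whenever $V\le k^2$.
- In Section III, we reduce the number of Gaussian measurements in [1, Thm. 4] to $O(V/\epsilon^2)$ for smooth networks. For small $R_{\min}$, no binary encoding does better.
- In Section IV, we study whether the double logarithm can be replaced by the logarithm of the width.

### C. Notation

We write $\mathcal S^{n-1}$ for the unit sphere and $B_2^k(r)$ for the Euclidean ball. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The geodesic distance is $\mathrm d_{\rm S}(\mathbf x,\mathbf s)=\frac1\pi\arccos\langle\mathbf x,\mathbf s\rangle$, and $\mathrm d_{\rm H}$ is the normalized Hamming distance. We set $\mathrm{sign}(0)=1$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The sigmoid is $\sigma(x)=\frac12\big(1+\tanh\frac x2\big)$, so a hidden sigmoid unit can be replaced by a tanh unit without increasing any weight.

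From now on, $R=R_{\min}$. Implied constants are absolute, and those in hypotheses of the form $m=\Omega(\cdot)$ are taken sufficiently large.

## II. Noiseless Measurements

We observe $\Phi(\mathbf x)=\mathrm{sign}(\mathbf A\mathbf x)$, where $\mathbf A\in\mathbb R^{m\times n}$. A network $\tilde G$ of depth $d$ is a composition of layers $\mathbf v\mapsto\phi_i(\mathbf W_i\mathbf v+\mathbf b_i)$, with entrywise activations and arbitrary offsets. As in [1], the set of signals is
$$\mathcal K=\Big\{\frac{\tilde G(\mathbf z)}{\|\tilde G(\mathbf z)\|}:\ \mathbf z\in B_2^k(r),\ \|\tilde G(\mathbf z)\|>R\Big\}.$$
A matrix *achieves accuracy $\epsilon$* if some decoder maps $\Phi(\mathbf x)$ to within distance $\epsilon$ of $\mathbf x$ for every $\mathbf x\in\mathcal K$.

**Definition 1.** An activation $\phi:\mathbb R\to\mathbb R$ is *regular* if it extends holomorphically to the strip $|\mathrm{Im}\,\zeta|<\frac12$, with $|\phi'|\le2$ there. The class $\mathcal G(k,L,r)$ consists of all networks on $B_2^k(r)$, of any depth and widths, with regular activations and $\prod_i\max\{2,\|\mathbf W_i\|\}\le L$.

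The tanh, sigmoid, softplus and identity functions are regular. We assume throughout that $L\ge4$, $r\ge1$ and $\epsilon,R\in(0,\frac14]$, and we write
$$\ell=\log\frac1{\epsilon R},\qquad V=k\log(Lr\ell).$$
Let $m^*$ be the supremum, over $\tilde G\in\mathcal G(k,L,r)$, of the least number of rows of a matrix achieving accuracy $\epsilon$.

**Remark 1.** If there are at most $w$ nodes per layer and the weights have magnitude at most $W_{\max}$, then $\|\mathbf W_i\|\le wW_{\max}$. Our upper bounds therefore apply with the value $L=(wW_{\max})^d$ used in [1], provided that $wW_{\max}\ge2$.

### A. Upper Bound

Let $\mathbf B_1,\dots,\mathbf B_t$ be independent $2\times n$ Gaussian matrices, and let $T=\lceil12\pi/\epsilon\rceil$. The rows of our measurement matrix are
$$\big(\cos\tfrac{\pi j}T,\ \sin\tfrac{\pi j}T\big)\,\mathbf B_i,\qquad i\in[t],\ j\in[T].\tag{1}$$

**Theorem 1.** *Let $\tilde G\in\mathcal G(k,L,r)$ and $t=\Omega(V)$. With probability $1-e^{-\Omega(t)}$, the matrix (1) satisfies, for all $\mathbf x,\mathbf s\in\mathcal K$,*
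$$\Phi(\mathbf x)=\Phi(\mathbf s)\ \Rightarrow\ \|\mathbf x-\mathbf s\|\le\epsilon.$$
*In particular, $m^*=O(V/\epsilon)$.*

The proof, given in Appendix A, rests on two lemmas. The first replaces the network by polynomial maps.

**Lemma 1.** *Fix a constant $c_1\in(0,1)$, and let $\eta=c_1\epsilon^2$. For $\tilde G\in\mathcal G(k,L,r)$, there is a set $\mathcal K'\subseteq\mathcal S^{n-1}$, and for each $\mathbf x\in\mathcal K$ there are $\mathbf x'\in\mathcal K'$ and $\Delta_{\mathbf x}\in\mathbb R^n$, with the following properties.*

1. *$\mathcal K'$ consists of the normalized non-zero values of at most $(30L^2r)^k$ polynomial maps $\mathbb R^k\to\mathbb R^n$ of degree $O(\ell)$.*
2. *$\mathbf x$ is a positive multiple of $\mathbf x'+\Delta_{\mathbf x}$, and $\|\Delta_{\mathbf x}\|\le\eta$. Hence $\|\mathbf x-\mathbf x'\|\le2\eta$.*
3. *If $\mathbf A$ is Gaussian with $m=\Omega(V)$ rows, then with probability at least $1-e^{-m}$, we have $\|\mathbf A\Delta_{\mathbf x}\|\le C_1\eta\sqrt m$ for all $\mathbf x\in\mathcal K$. The constant $C_1$ does not depend on $c_1$.*

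**Lemma 2.** *Let $\mathcal E(\omega;\mathbf x,\mathbf s)$ be a condition on a random element $\omega$ and two unit vectors. Suppose that for each $\omega$, the truth of $\mathcal E\big(\omega;\frac{\mathbf u}{\|\mathbf u\|},\frac{\mathbf v}{\|\mathbf v\|}\big)$ is determined by the signs of at most four polynomials in $(\mathbf u,\mathbf v)$ of degree at most four. Draw $t=\Omega(V/\gamma^2)$ independent copies of $\omega$, where $\gamma\in(0,1)$. Then, with probability $1-e^{-\Omega(\gamma^2t)}$, the empirical frequency of $\mathcal E$ is within $\gamma$ of its probability for all pairs in $\mathcal K'$.*

Each block of (1) separates a given $\epsilon$-distant pair with constant probability. We can therefore apply Lemma 2 to the blocks with constant $\gamma$, which avoids the $\log\frac1\epsilon$ cost of a net.

### B. Lower Bound

The next theorem allows the matrix to be designed with full knowledge of the network.

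**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $R\le k^{-7}$ and $Lr\ell\ge k$. Then there is a network in $\mathcal G(k,L,r)$, with one hidden tanh layer and a linear output layer, all of whose outputs have norm greater than $R$, for which every matrix achieving accuracy $\epsilon$ has*
$$m=\Omega\Big(\frac{\min\{V,k^2\}}\epsilon\Big).$$

**Corollary 1.** *If $\epsilon\le\epsilon_0$, $R\le k^{-7}$ and $k\le Lr\ell\le e^k$, then*
$$m^*=\Theta\Big(\frac k\epsilon\log(Lr)+\frac k\epsilon\log\log\frac1{\epsilon R}\Big).$$

The proof of Theorem 2 is given in Appendix B. It has three steps.

1. Some latent coordinates select a vector $\mathbf u\in\{\pm1\}^h$, where $h=\Theta(\min\{V,k^2\})$. The vector is produced at amplitude $\Theta(\epsilon R)$, which leaves room for the large cancellations that a smooth network needs.
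2. Other latent coordinates produce a random *carrier* $\mathbf y\in\mathbb R^h$ at amplitude $\Theta(R)$. Although $\mathbf y$ has fewer than $k$ degrees of freedom, each of its one-dimensional marginals has density bounded by an absolute constant.
3. The signal is the sum of the two parts. A measurement is informative about $\mathbf u$ only when the carrier is close to its hyperplane. Each row therefore reveals $O(\epsilon)$ bits about $\mathbf u$ on average.

**Remark 2.** In [1, Rem. 4], the authors raise the possibility that the additive form $\frac k\epsilon+k\log(Lr)$ is the correct behavior in certain cases. It fails for tanh networks. Take $k$ large, $L=4$, $r=1$ and $R=k^{-7}$, and choose $\epsilon$ so that $\ell=e^k$. The normalized network is $4k^7$-Lipschitz on the whole unit ball, yet it needs $\Omega(k^2/\epsilon)$ measurements. In this example, the double logarithm is due to $\epsilon$ alone.

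**Remark 3.** The assumption $R\le k^{-7}$ can be dropped when $L\ge4k^8$. For $R>k^{-7}$, apply Theorem 2 with $k^{-7}$ and $L/k^7$ in place of $R$ and $L$, and multiply the output layer by $Rk^7$. The value of $V$ for these parameters is at least one eighth of the original value.

## III. Binary Embeddings and Noisy Measurements

We now turn to i.i.d. Gaussian measurements and the binary $\epsilon$-stable embedding property.

### A. Upper Bound

**Theorem 3.** *Let $\tilde G\in\mathcal G(k,L,r)$, and let $\mathbf A$ be Gaussian with $m=\Omega(V/\epsilon^2)$. With probability $1-e^{-\Omega(\epsilon^2m)}$, all $\mathbf x,\mathbf s\in\mathcal K$ satisfy*
$$|\mathrm d_{\rm H}(\Phi(\mathbf x),\Phi(\mathbf s))-\mathrm d_{\rm S}(\mathbf x,\mathbf s)|\le\epsilon.$$

*Proof.* Apply Lemma 2 to the rows $\mathbf a$ of $\mathbf A$, with $\gamma=\epsilon$, for two conditions. The first is $\mathrm{sign}\langle\mathbf a,\mathbf x'\rangle\ne\mathrm{sign}\langle\mathbf a,\mathbf s'\rangle$, which has probability $\mathrm d_{\rm S}(\mathbf x',\mathbf s')$. The second is $|\langle\mathbf a,\mathbf x'\rangle|\le\epsilon$, which has probability at most $\epsilon$.

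A row separates $\mathbf x$ from $\mathbf x'$ only if $|\langle\mathbf a,\mathbf x'\rangle|\le\epsilon$ or $|\langle\mathbf a,\Delta_{\mathbf x}\rangle|>\epsilon$. By Lemma 1 with $c_1$ small,
$$\mathrm d_{\rm H}(\Phi(\mathbf x),\Phi(\mathbf x'))\le2\epsilon+C_1^2\eta^2/\epsilon^2\le3\epsilon,\qquad \mathrm d_{\rm S}(\mathbf x,\mathbf x')\le\epsilon/2.$$
The same holds for $\mathbf s$. The triangle inequality bounds the distortion by $8\epsilon$, and we finish by rescaling $\epsilon$. ∎

As in [1], Theorem 3 implies robustness to arbitrary corruptions. For all $\mathbf x,\hat{\mathbf x}\in\mathcal K$ and $\mathbf b\in\{\pm1\}^m$,
$$\mathrm d_{\rm S}(\mathbf x,\hat{\mathbf x})\le\epsilon+\mathrm d_{\rm H}(\Phi(\mathbf x),\mathbf b)+\mathrm d_{\rm H}(\Phi(\hat{\mathbf x}),\mathbf b).\tag{2}$$
This is the conclusion of [1, Thm. 4], now with $\log\log\frac1{\epsilon R}$ in place of $\log\frac1{\epsilon R}$ in the sample complexity.

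### B. Lower Bound

**Theorem 4.** *Let $\epsilon\le\frac1{10}$ and $\log\frac1R\ge(2k/\epsilon)^C$, where $C$ is a sufficiently large absolute constant. There is a two-layer tanh network with $r=1$ and $wW_{\max}\le1$ such that every map $\Phi:\mathcal K\to\{\pm1\}^m$ satisfying (2) has*
$$m=\Omega\Big(\frac k{\epsilon^2}\log\log\frac1R\Big).$$

The proof is in Appendix C. The map $\Phi$ need not come from a matrix. In this range of $R$, Theorem 3 is therefore optimal whenever $Lr\le\log\frac1R$.

**Remark 4.** The three activations named in [1] behave differently as $R\to0$ with the other parameters fixed.

- For tanh, the dependence is $\log\log\frac1R$, by Theorems 3 and 4.
- For ReLU, the single logarithm in [1] is necessary. With weight matrices of norm at most one, piecewise linear interpolation at $M$ points per coordinate costs a factor $\mathrm{poly}(kM)$ in amplitude. The range can thus contain $2R\{\pm1\}^{k\log_2M}$ with $M=R^{-\Omega(1)}$, and the count in Lemma 5 below gives $m=\Omega(k\log\frac1R)$.
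- With a sigmoid output layer, $R$ is not needed. Since $0<(\log\sigma)'\le1$, the normalized output has Lipschitz constant at most that of the last pre-activation.

## IV. Narrow Networks

For ReLU networks, counting linear regions gives bounds in terms of $kd\log w$ that do not involve any scale parameter [3]. The networks that force the double logarithm above have width at least a power of $\ell$. One may therefore ask whether $\log\log\frac1R$ can always be absorbed into $d\log w$. For regular activations in general, it cannot.

In this section, $h\ge\max\{2,\log_2k\}$ is an integer and $n=kh$. The networks have $r=W_{\max}=1$ and a linear output layer of dimension $n$.

**Theorem 5.** *There is a regular, 1-Lipschitz activation $\phi_\star$ with $\sup_{\mathbb R}|\phi_\star-\tanh|<10^{-400}$ and the following property. For all $k$ and $h$, there are a network with one hidden layer of $2n$ units $\phi_\star$, and a value $R$ with $\log\log\frac1R=O(h)$, such that accuracy $\frac14$ requires $m\ge n/6$.*

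For tanh itself, we do not settle the question, but we show that a positive answer would resolve a major open problem. Recall that $\mathsf{VP}^0$ is the class of polynomial families computed by constant-free arithmetic circuits of polynomial size and polynomial formal degree.

**Theorem 6.** *If the permanent belongs to $\mathsf{VP}^0$, then the conclusion of Theorem 5 holds for networks with two hidden tanh layers of width $k\,2^{O(\sqrt h\log^2h)}$.*

Both proofs are in Appendix D. Taking $k=1$ and $h\to\infty$ gives the following.

**Corollary 2.** *Suppose that for some $\gamma>0$, accuracy $\frac14$ can be achieved with $O((\log w)^{2-\gamma})+o(\log\log\frac1R)$ measurements for every network with two hidden tanh layers, a linear output layer and $k=r=W_{\max}=1$. Then the permanent does not belong to $\mathsf{VP}^0$.*

## V. Conclusion

For smooth networks, the term $\log\frac1{\epsilon R_{\min}}$ in the guarantees of [1] can be reduced to $\log\log\frac1{\epsilon R_{\min}}$, and in general no further. Our noiseless bounds match when $k\le Lr\ell\le e^k$, under the conditions of Corollary 1 or Remark 3. The exact rate outside this range remains open, as does the question of whether i.i.d. Gaussian rows can replace the design (1) in any regime where $\log\frac1\epsilon$ dominates $\log(Lr\ell)$.

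## Appendix A. Proof of Theorem 1 (Noiseless Upper Bound)

### A. Proof of Lemma 1

Let $\rho=1/(10L^2)$ and $p=\lceil\log_2\frac2{\eta R}\rceil=O(\ell)$. Cover $B_2^k(r)$ by $J\le(30L^2r)^k$ balls $B_j$ of radius $\rho$, with centers $\mathbf c_j$.

Let $\mathbf v\in\mathbb C^k$ with $\|\mathbf v\|\le4\rho$. As long as its pre-activations stay in the strip, layer $i$ expands distances by at most $2\|\mathbf W_i\|\le\max\{2,\|\mathbf W_i\|\}^2$. By induction on the layers, every pre-activation and activation vector at $\mathbf c_j+\mathbf v$ is within $L^2\|\mathbf v\|\le0.4$ of its real value at $\mathbf c_j$. The pre-activations thus stay in the strip. Hence $\tilde G$ is holomorphic on a neighborhood of this complex ball, and $\|\tilde G(\mathbf c_j+\mathbf v)-\tilde G(\mathbf c_j)\|\le1$.

By Cauchy's estimate on complex lines, the Taylor term of degree $i\ge1$ has norm at most $(\|\mathbf v\|/4\rho)^i$. Let $P_j$ be the Taylor polynomial of degree $p$, and let $e_j=\tilde G-P_j$. Then $\|e_j(\mathbf c_j+\mathbf v)\|\le2^{-p}$ for $\|\mathbf v\|\le2\rho$. A second application of Cauchy's estimate shows that $e_j$ is $(2^{-p}/\rho)$-Lipschitz on $B_j$.

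For $\mathbf x\in\mathcal K$, fix a latent point $\mathbf z$ that produces it with $\|\tilde G(\mathbf z)\|>R$, and a ball $B_j$ containing $\mathbf z$. Then $\|P_j(\mathbf z)\|\ge R/2$. Setting
$$\mathbf x'=\frac{P_j(\mathbf z)}{\|P_j(\mathbf z)\|},\qquad\Delta_{\mathbf x}=\frac{e_j(\mathbf z)}{\|P_j(\mathbf z)\|}$$
gives the first two properties.

The set $e_j(B_j)$ has radius at most $2^{-p}$. By the Sudakov–Fernique inequality, its Gaussian width is at most $2^{-p}\sqrt k$. For $m\ge k$, Chevet's inequality and Gaussian concentration [23] give
$$\sup_{\mathbf z\in B_j}\|\mathbf Ae_j(\mathbf z)\|\le C_12^{-p}\sqrt m$$
with probability at least $1-e^{-2m}$. Since $J\le e^m$ and $2^{1-p}/R\le\eta$, a union bound gives the third property. ∎

### B. Proof of Lemma 2

By Warren's theorem in the form given in [14], any $s\ge q$ polynomials of degree at most $D$ in $q$ real variables have at most $(8eDs/q)^q$ sign patterns in $\{-,0,+\}^s$.

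Fix $N\ge k$ values of $\omega$. For each pair $(j,j')$, substitute $\mathbf u=P_j(\mathbf z)$ and $\mathbf v=P_{j'}(\mathbf z')$. The pairs in $\mathcal K'$ then produce at most $J^2(64epN/k)^{2k}$ truth patterns. This is less than $2^N$ once $N$ is a sufficiently large multiple of $V$, so the events form a class of VC dimension $O(V)$.

For a class of VC dimension $v$, a sample of size $O((v+\log\frac1\beta)/\gamma^2)$ gives uniform error at most $\gamma$ with probability at least $1-\beta$ [24]. The lemma follows. ∎

### C. Completing the Proof

Let $\mathcal E(\mathbf B;\mathbf x',\mathbf s')$ be the condition that $\mathbf B\mathbf x'$ and $\mathbf B\mathbf s'$ both have norm at least $\frac12$ and make an angle of at least $\epsilon/8$. It has the form required by Lemma 2, with the polynomials
$$\|\mathbf B\mathbf u\|^2-\tfrac14\|\mathbf u\|^2,\quad\|\mathbf B\mathbf v\|^2-\tfrac14\|\mathbf v\|^2,\quad\langle\mathbf B\mathbf u,\mathbf B\mathbf v\rangle,\quad\langle\mathbf B\mathbf u,\mathbf B\mathbf v\rangle^2-\cos^2(\tfrac\epsilon8)\|\mathbf B\mathbf u\|^2\|\mathbf B\mathbf v\|^2.$$

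Suppose that $\|\mathbf x'-\mathbf s'\|\ge\epsilon/2$. With an absolute probability $c_0>0$, the restriction of $\mathbf B$ to a plane containing both vectors has singular values $2\ge\lambda_1\ge\lambda_2\ge\frac12$. The induced map on directions then has angular derivative at least $\lambda_2/\lambda_1\ge\frac14$ in absolute value, so $\mathcal E$ holds. By Lemma 2, with probability $1-e^{-\Omega(t)}$, every such pair in $\mathcal K'$ satisfies $\mathcal E$ for at least $c_0t/2$ blocks.

Now let $\mathbf x,\mathbf s\in\mathcal K$ with $\|\mathbf x-\mathbf s\|>\epsilon$. For $c_1$ small, we have $\|\mathbf x'-\mathbf s'\|\ge\epsilon/2$. Apply Lemma 1 to the $2t\times n$ matrix obtained by stacking the blocks. The number of blocks with
$$\max\{\|\mathbf B_i\Delta_{\mathbf x}\|,\|\mathbf B_i\Delta_{\mathbf s}\|\}>\epsilon/200$$
is $O(t\eta^2/\epsilon^2)$, which is less than $c_0t/2$ for $c_1$ small.

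Some block therefore satisfies $\mathcal E$ and has both errors at most $\epsilon/200$. For this block, the angle between $\mathbf B_i\mathbf x$ and $\mathbf B_i\mathbf s$ is at least
$$\frac\epsilon8-2\arcsin\frac\epsilon{100}>\frac\epsilon{12}\ge\frac\pi T.$$
One of the $T$ equally spaced lines in (1) strictly separates these two vectors, so $\Phi(\mathbf x)\ne\Phi(\mathbf s)$. ∎

## Appendix B. Proof of Theorem 2 (Noiseless Lower Bound)

For bounded $k$, use $\tilde G(\mathbf z)=2R(1,\tanh z_1)$. Its directions form an arc of length greater than one, along which each measurement changes at most once. Hence $m=\Omega(1/\epsilon)$. We may therefore assume that $k$ exceeds any given absolute constant.

### A. An Interpolation Lemma

Let $M\ge2$ and $\mathcal T=\{0,\frac1M,\dots,\frac{M-1}M\}^q$. Given $M^q$ units $\mathbf t\mapsto\sigma(\langle\boldsymbol\omega,\mathbf t\rangle+\beta)$, let $\boldsymbol\Sigma$ be the matrix of their values, with one row per unit and one column per point of $\mathcal T$. The output weights $\mathbf X\boldsymbol\Sigma^{-1}$ produce the columns of any prescribed matrix $\mathbf X$ at the points of $\mathcal T$.

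**Lemma 3.** *(i) For $\alpha\in(0,1]$, there are units with $\|\boldsymbol\omega\|_\infty\le\alpha$ and $\|\boldsymbol\Sigma^{-1}\|\le(2M/\alpha)^{7qM}$. (ii) For $q=1$, there are units with $|\omega|\le8M^2$ and $\|\boldsymbol\Sigma^{-1}\|\le4$.*

*Proof.* (i) Let $\boldsymbol\omega$ range over $\alpha\mathcal T$. The matrix $\mathbf Y=(e^{\langle\boldsymbol\omega,\mathbf t\rangle})$ is the $q$-th Kronecker power of a Vandermonde matrix with nodes $e^{\alpha j/M^2}$. These nodes lie in $[1,2]$ and are $\alpha/M^2$-separated. The coefficients of each Lagrange polynomial thus have absolute sum at most $(3M^2/\alpha)^{M-1}$, and so
$$\|\mathbf Y^{-1}\|\le\Gamma:=(3M^2/\alpha)^{qM}.$$
Give every unit the offset $-b$, where $e^b=2\Gamma^2$. Since $|e^b\sigma(x-b)-e^x|\le e^{2x-b}$,
$$\|e^b\boldsymbol\Sigma-\mathbf Y\|\le M^qe^{2q-b}\le\frac1{2\Gamma}.$$
Therefore $\|\boldsymbol\Sigma^{-1}\|\le2\Gamma e^b=4\Gamma^3\le(2M/\alpha)^{7qM}$.

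(ii) Use the units $\sigma\big(8M^2(t-\frac iM)+4M\big)$ for $0\le i<M$. Each entry of $\boldsymbol\Sigma$ is within $e^{-4M}$ of the triangular matrix $(\mathbf 1\{j\ge i\})$, whose inverse has norm at most 2. The claim follows from $Me^{-4M}\le\frac14$. ∎

### B. Choice of Generative Model

Put $\Lambda=Lr\ell\ge k$, and set
$$k'=\lfloor k/11\rfloor,\quad\mu=\min\{k',\lfloor\tfrac1{20}\log_2\Lambda\rfloor\},\quad M=2^\mu,\quad h=k'\mu,\quad\delta=120\epsilon\le1.$$
Then $h=\Theta(\min\{V,k^2\})$ and $M\le\Lambda^{1/20}$.

We use the coordinates $\mathbf t=\sqrt k\,\mathbf z/r$, in which the latent ball contains $[-1,1]^k$. For membership in $\mathcal G(k,L,r)$, it suffices that the output matrix has norm at most 2, and that the first-layer matrix has norm at most $Lr/(2\sqrt k)$ in these coordinates. The latter quantity is at least $2/\sqrt k$.

**The carrier.** Define a combination of four tanh units by
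$$g(x,y)=\frac{k^6}{4\tanh''(1)}\sum_{v,v'\in\{\pm1\}}vv'\tanh\big(1+k^{-3}(vx+v'y)\big).$$
By Taylor expansion, $g(x,y)-xy$ and its partial derivatives of order at most two are $O(k^{-6})$ on $[-1,1]^2$. In particular, they are at most $k^{-5}$ in absolute value. Take disjoint groups of latent coordinates $\boldsymbol\xi^c\in[-1,1]^{k'}$ and $\boldsymbol\zeta^c\in[-1,1]^\mu$ for $c\in[5]$. Define $\mathbf y\in\mathbb R^h$ by
$$y_{ij}=\sum_{c=1}^5g(\xi^c_i,\zeta^c_j),\qquad(i,j)\in[k']\times[\mu].$$
Note that $\|\mathbf y\|_\infty\le6$.

**The hidden bits.** Use $k'$ further latent coordinates. For each one, Lemma 3 with $q=1$ gives a map into $\mathbb R^\mu$ that takes every value in $\{\pm1\}^\mu$ on $\mathcal T$. The matrix of these values has norm at most $M$. Concatenating the $k'$ maps gives $\mathbf u\in\mathbb R^h$, which takes every value in $\{\pm1\}^h$.

**The network.** Let
$$\tilde G=2R\,\big(\sqrt h,\ \mathbf y+\delta\mathbf u\big)\in\mathbb R^{h+1}.\tag{3}$$
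Every output has norm greater than $R$. The first-layer matrix is block diagonal. The carrier's block has Frobenius norm $k^{-3}\sqrt{40h}\le k^{-2}$, and the carrier's output matrix has norm $O(Rk^6)\le1$. The output matrix for $\mathbf u$ is also block diagonal. We bound the blocks for $\mathbf u$ in two cases.

- Suppose that $\ell\ge\Lambda^{1/4}$. Use Lemma 3(i) with $\alpha=1/\sqrt{kM}$. Each first-layer block has norm at most $1/\sqrt k$. Since $2R\delta=240e^{-\ell}$, each output block has norm at most
$$240e^{-\ell}M\big(2M\sqrt{kM}\big)^{7M}\le\exp\big(-\Lambda^{1/4}+O(\Lambda^{1/20}\log\Lambda)\big)\le1.$$
- Otherwise, $Lr\ge\Lambda^{3/4}$. Use Lemma 3(ii), and replace each unit by $16M^2$ copies that share its output weight equally. This multiplies the first-layer norm by $4M$ and divides the output norm by $4M$. Each output block then has norm at most $2R\delta\le1$. Each first-layer block has norm at most $32M^{7/2}\le\Lambda^{1/4}/2\le Lr/(2\sqrt k)$.

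In both cases, $\tilde G\in\mathcal G(k,L,r)$.

### C. The Marginals of the Carrier

Let the coordinates of all $\boldsymbol\xi^c$ and $\boldsymbol\zeta^c$ be independent and uniform on $[-1,1]$. Since $\delta$ can be far smaller than the error in $g(x,y)\approx xy$, we need anti-concentration for the network itself, at every scale.

**Lemma 4.** *For every unit vector $\mathbf a\in\mathbb R^h$, the variable $\langle\mathbf a,\mathbf y\rangle$ has density bounded by an absolute constant.*

*Proof.* This variable is a sum of five independent copies of $X=\sum_{i,j}a_{ij}g(\xi_i,\zeta_j)$. By Fourier inversion, it suffices to prove that
$$|\mathbb Ee^{\mathrm i\theta X}|=O(\theta^{-1/4})\qquad\text{for }\theta\ge1.\tag{4}$$
Let $X_0=\sum_{i,j}a_{ij}\xi_i\zeta_j$. Since $\|\mathbf a\|_1\le k$, we have $|X-X_0|\le k^{-4}$.

First let $\theta\le k^2$. Replacing $X$ by $X_0$ changes the characteristic function by at most $\theta k^{-4}\le1/\theta$. Write $\mathbf a_j=(a_{ij})_i$. Integrating over $\boldsymbol\zeta$, and using $|\frac{\sin x}x|\le(1+x^2/3)^{-1/2}$, gives
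$$|\mathbb Ee^{\mathrm i\theta X_0}|\le\mathbb E\Big(1+\frac{\theta^2}3\sum_j\langle\mathbf a_j,\boldsymbol\xi\rangle^2\Big)^{-1/2}\le\max_{\|\mathbf v\|=1}\mathbb E\Big(1+\frac{\theta^2}3\langle\mathbf v,\boldsymbol\xi\rangle^2\Big)^{-1/2}.$$
The second step is Jensen's inequality with the weights $\|\mathbf a_j\|^2$. By Ball's cube slicing theorem [25], $\langle\mathbf v,\boldsymbol\xi\rangle$ has density at most $1/\sqrt2$. Splitting at $|\langle\mathbf v,\boldsymbol\xi\rangle|=\theta^{-1/2}$ bounds the last expectation by $4\theta^{-1/2}$.

Now let $\theta>k^2$. Choose $(i,j)$ with $|a_{ij}|\ge1/k$, and consider the lines along which $\xi_i$ and $\zeta_j$ increase at unit rate while all other coordinates stay fixed. On the part of any such line inside the cube,
$$|X''|\ge2|a_{ij}|-4k^{-4}\ge1/k.$$
Van der Corput's lemma [26, Ch. VIII] states that $|\int_Ie^{\mathrm if}|\le8\lambda^{-1/2}$ whenever $f$ is smooth and real with $|f''|\ge\lambda$ on the interval $I$. Apply it on each line, and then integrate over $\zeta_j-\xi_i\in[-2,2]$ and the other coordinates. This gives $|\mathbb Ee^{\mathrm i\theta X}|=O(\sqrt{k/\theta})=O(\theta^{-1/4})$, which proves (4). ∎

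### D. The Information in the Measurements

Fix a matrix achieving accuracy $\epsilon$. Draw $\mathbf y$ as above, draw $\mathbf u$ independently and uniformly from $\{\pm1\}^h$, and let $\mathbf b$ be the vector of measurements of (3). Entropies are in bits, and $H_2$ is the binary entropy function.

Let $(x_0,\mathbf x_1)$ be the normalized signal. Since $\|\mathbf y+\delta\mathbf u\|\le7\sqrt h$, we have $x_0\ge1/\sqrt{50}$. Moreover,
$$(\mathbf y+\delta\mathbf u)/\sqrt h=\mathbf x_1/x_0.$$
On unit vectors with $x_0\ge1/\sqrt{50}$, the right-hand side has Lipschitz constant at most $\sqrt{50}+50<60$.

Signals with equal measurements are within distance $2\epsilon$. If $\mathbf u$ and $\mathbf u'$ give the same $\mathbf b$ for the same $\mathbf y$, it follows that $\delta\|\mathbf u-\mathbf u'\|\le120\epsilon\sqrt h$. They therefore differ in at most $h/4$ positions. A Hamming ball of this radius has at most $2^{H_2(1/4)h}\le2^{0.82h}$ elements. Hence
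$$0.18h\le I(\mathbf u;\mathbf b\mid\mathbf y)\le\sum_{i=1}^mH(b_i\mid\mathbf y).\tag{5}$$

Let $(a_0,\mathbf a)$ be the $i$-th row. If $\mathbf a=\mathbf 0$, then $b_i$ is constant. Otherwise, scale the row so that $\|\mathbf a\|=1$, and put $Z=a_0\sqrt h+\langle\mathbf a,\mathbf y\rangle$. By Hoeffding's inequality,
$$\mathbb P(b_i\ne\mathrm{sign}(Z)\mid\mathbf y)\le e^{-Z^2/(2\delta^2)}.$$
Using $H_2(x)\le2\sqrt x$ and Lemma 4, we obtain
$$H(b_i\mid\mathbf y)\le2\,\mathbb Ee^{-Z^2/(4\delta^2)}=O(\delta).$$
Substituting into (5) gives $m=\Omega(h/\epsilon)$. ∎

## Appendix C. Proof of Theorem 4 (Noisy Lower Bound)

Let $M$ be the largest multiple of 3 not exceeding $(\log\frac1R)^{1/4}$. Put $w=M^k$, $n=w/3$ and $\nu=\lfloor1/(100\epsilon^2)\rfloor$. For $C$ large, we have $1\le\nu\le\sqrt n$. Given $\nu$-element sets $S_1,\dots,S_n\subseteq[n]$, consider the list of $w$ unit vectors
$$\pm\mathbf e_i\quad(i\in[n]),\qquad\mathbf s_j=\mathbf 1_{S_j}/\sqrt\nu\quad(j\in[n]).\tag{6}$$

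**Realization by a network.** Apply Lemma 3(i) with $q=k$, $\mathbf t=\sqrt k\,\mathbf z$ and $\alpha=1/(w\sqrt k)$. The first-layer weights are at most $1/w$ in magnitude. Prescribe the output pre-activations $\mathrm{artanh}(2R\mathbf x)$, entrywise, for the vectors $\mathbf x$ in (6). The second-layer weights have magnitude at most
$$4R\sqrt w\,\big(2Mw\sqrt k\big)^{7kM}\le\exp\big(-M^4+O(k^2M\log M)\big)\le1/w.$$
The network outputs $2R\mathbf x$ exactly, so $\mathcal K$ contains all of (6).

**A two-sided bound.** Write $d(\mathbf x,\mathbf s)=\mathrm d_{\rm H}(\Phi(\mathbf x),\Phi(\mathbf s))$. Taking $\mathbf b=\Phi(\mathbf x)$ in (2) gives $d\ge\mathrm d_{\rm S}-\epsilon$. The three normalized distances among any three binary strings sum to at most 2. Therefore
$$d(\mathbf s_j,\mathbf e_i)\le2-d(\mathbf e_i,-\mathbf e_i)-d(\mathbf s_j,-\mathbf e_i)\le\mathrm d_{\rm S}(\mathbf s_j,\mathbf e_i)+2\epsilon.$$
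If $i\notin S_j$, then $d(\mathbf s_j,\mathbf e_i)\ge\frac12-\epsilon$. If $i\in S_j$, then
$$d(\mathbf s_j,\mathbf e_i)\le\frac12-\frac1{\pi\sqrt\nu}+2\epsilon<\frac12-\epsilon.$$

**Counting.** The $3n$ codewords of (6) thus determine $S_1,\dots,S_n$. If every choice of the sets admits a valid map with at most $m$ bits, then $2^{3nm+1}\ge\binom n\nu^n$. This forces
$$m=\Omega(\nu\log n)=\Omega\Big(\frac k{\epsilon^2}\log\log\frac1R\Big).$$
Some choice of the sets therefore gives the required network. ∎

## Appendix D. Proofs of Theorems 5 and 6 (Narrow Networks)

### A. From Oscillations to Measurements

Let $a_l=2\pi\sqrt k\,16^{l-1}$ for $l\in[h]$. Note that $a_h=2^{O(h)}$.

**Lemma 5.** *Suppose that the outputs of $\tilde G$ are indexed by $(i,l)\in[k]\times[h]$, and that for some $\lambda>0$,*
$$|\tilde G_{il}(\mathbf z)-\lambda\cos(a_lz_i)|\le0.01\lambda\qquad\text{whenever }z_i\in[0,1].$$
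*If $R\le\lambda/2$, then accuracy $\frac14$ requires $m\ge n/6$.*

*Proof.* Given $\mathbf u\in\{\pm1\}^{k\times h}$, set
$$z_i=\frac1{\sqrt k}\sum_{l=1}^h\frac{1-u_{il}}4\,16^{1-l}.$$
Then $\|\mathbf z\|\le1$. Modulo 1, the number $a_lz_i/2\pi$ lies in $\frac{1-u_{il}}4+[0,\frac1{30}]$. It follows that $\|\tilde G(\mathbf z)/\lambda-\mathbf u\|_\infty\le0.04$. This output has norm greater than $R$, and its direction is within $0.08$ of $\mathbf u/\sqrt n$.

If $\mathbf u$ and $\mathbf u'$ give the same measurements, then $\|\mathbf u-\mathbf u'\|\le0.66\sqrt n$, so they differ in at most $n/4$ positions. Each measurement vector accounts for at most $2^{0.82n}$ values of $\mathbf u$, and so $m\ge0.18n$. ∎

For both theorems, it remains to produce these cosines with $\log\log\frac1\lambda=O(h)$.

### B. Proof of Theorem 5

Let $\beta_j=100^j$, and define
$$\psi(x)=\sum_{j\ge1}e^{-\beta_j^2/4-(x-\beta_j)^2}\cos\big(\beta_j(x-\beta_j)\big),\qquad\phi_\star=(1-e^{-1000})\tanh+\psi.$$
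On $|\mathrm{Im}\,x|\le1$, the $j$-th term has modulus at most $e^{-\beta_j^2/4+1+\beta_j}$. Thus $\psi$ is holomorphic there, with $|\psi|\le e^{-2000}$. By Cauchy's estimate, $\phi_\star$ is regular and is 1-Lipschitz on $\mathbb R$. It differs from tanh by at most $2e^{-1000}<10^{-400}$.

Let $\beta$ be the least $\beta_j$ with $\beta_j\ge20a_h$. For $z_i\in[0,1]$, put $\theta=a_lz_i/\beta\in[0,0.05]$. Since tanh is odd, two hidden units give
$$\tilde G_{il}(\mathbf z):=\phi_\star(\beta+\theta)+\phi_\star(-\beta-\theta)=\psi(\beta+\theta)+\psi(-\beta-\theta).$$
The term of $\psi(\beta+\theta)$ centered at $\beta$ equals $e^{-\beta^2/4}e^{-\theta^2}\cos(a_lz_i)$. Every other term either has $\beta_j\ge100\beta$ or is evaluated at distance at least $0.99\beta$ from its center. These terms sum to at most $e^{-\beta^2/2}$ in absolute value. Lemma 5 therefore applies with $\lambda=e^{-\beta^2/4}$, and $\beta=2^{O(h)}$. ∎

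### C. Proof of Theorem 6

We use the following result of Koiran [19]. It is his Theorem 6 for the constant sequence $f_i=x-1$, in the explicit form supplied by his Proposition 1.

*If the permanent is in $\mathsf{VP}^0$, then for $N=2^\nu$ there is an identity*
$$2^{p(\nu)}(x-1)^N=\sum_{i=1}^s\prod_{j=1}^Df_{ij}(x),\tag{7}$$
*where $p$ is polynomially bounded, $s=2^{O(\sqrt\nu\log^2\nu)}$ and $D=O(\sqrt\nu)$. Each $f_{ij}\in\mathbb Z[x]$ has at most $s$ monomials, degree $N^{O(1)}$, and coefficients of bit size $N^{O(1)}$.*

Let $N$ be the least power of two above $Ca_h^2$, with $C$ a large constant, so that $\nu=O(h)$. Let $E\ge N$, with $E=N^{O(1)}$, bound the degrees in (7). By adding a factor equal to 1, we may assume that $D$ is odd.

**A cosine as a sum of products.** Fix $a=a_l$, put $\beta=aE/N$, and define
$$F(z)=\big(1+\mathrm i\beta(e^{z/E}-1)\big)^N=(\mathrm i\beta-1)^N\Big(\frac{\mathrm i\beta}{\mathrm i\beta-1}e^{z/E}-1\Big)^N.$$
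For $z\in[0,1]$, we have $F(z)=\exp\big(\mathrm iaz+O(a/E+a^2/N)\big)$. Hence $|\mathrm{Re}\,F(z)-\cos(az)|\le0.005$.

Substitute $x=\frac{\mathrm i\beta}{\mathrm i\beta-1}e^{z/E}$ into (7), absorb the scalar factors, and split each $f_{ij}$ into real and imaginary parts. This gives
$$\mathrm{Re}\,F(z)=\sum_{i=1}^{s'}\prod_{j=1}^DU_{ij}(z),\qquad s'\le s2^D.$$
Each $U_{ij}(z)=\sum_\omega c_\omega e^{\omega z}$ has at most $s$ terms, with $\omega\in[0,1]$. Its coefficients are real and satisfy $\sum_\omega|c_\omega|\le\Gamma$, where $1\le\Gamma\le\exp(N^{O(1)})$.

**Implementation by tanh units.** For a parameter $\eta$, define
$$\tilde U_{ij}(z,\eta)=\eta\sum_\omega c_\omega\frac{\eta e^{\omega z}}{1+\eta e^{\omega z}},\qquad Q(z,\eta)=\sum_{i=1}^{s'}\sum_{\mathbf v\in\{\pm1\}^D}\Big(\prod_jv_j\Big)\tanh\Big(\sum_jv_j\tilde U_{ij}\Big).$$
Let $\eta_0=1/(10D\Gamma)$. For real $\eta\in(0,\eta_0]$, each fraction equals $\sigma(\omega z+\log\eta)$. Thus $Q(\cdot,\eta)$ is a network with two hidden tanh layers, weights of magnitude at most one, and width at most $s'(sD+2^D)$.

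For fixed $z\in[0,1]$, the function $Q(z,\cdot)$ is holomorphic on $|\eta|\le\eta_0$ and is bounded there by $s'2^D$. The sum $\sum_{\mathbf v}(\prod_jv_j)(\sum_jv_jx_j)^q$ vanishes for $q<D$, and equals $2^DD!\prod_jx_j$ for $q=D$. Since $\tilde U_{ij}=\eta^2U_{ij}+O(\eta^3)$, Cauchy's estimate gives, for $0<\eta\le\eta_0/2$,
$$\big|Q(z,\eta)-2^D\tanh^{(D)}(0)\,\eta^{2D}\,\mathrm{Re}\,F(z)\big|\le2s'2^D(\eta/\eta_0)^{2D+1}.$$

Because $D$ is odd, $\tanh^{(D)}(0)$ is a non-zero integer. Choose common bounds $s'$ and $\Gamma$ for all $l$, and set
$$\eta=\frac{\eta_0^{2D+1}}{400s'},\qquad\lambda=2^D|\tanh^{(D)}(0)|\,\eta^{2D}.$$
The error above is then at most $0.005\lambda$. Hence $Q$ or $-Q$ is within $0.01\lambda$ of $\lambda\cos(az)$ on $[0,1]$. Moreover, $\log\frac1\lambda\le N^{O(1)}=2^{O(h)}$. Placing $n=kh$ such networks side by side gives width $k\,2^{O(\sqrt h\log^2h)}$, and Lemma 5 completes the proof. ∎
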